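# Sequential sampling along curves: a de Finetti theorem for graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential samplers build a graphical model one variable at a time. When a variable is integrated out again, its neighbours become pairwise adjacent. We determine all sequences of graph laws that are consistent under this operation and invariant under relabelling. They are the mixtures of one construction, the *network expander*, which drops independent points on rectifiable curves and joins two points unless the others block every path between them. Decomposable graphs correspond to curves that are trees.

We also prove a finite form of the theorem. For every graph on $N$ vertices and every $n$, a single finite network reproduces the marginal graph of $n$ random vertices, except with probability $O(n^2\log\log N/N)$. This rate is optimal, including the iterated logarithm.

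## 1 Introduction

Bayesian structure learning requires a law on graphs and a way of sampling from it. Most work fixes the set of variables and moves between graphs by changing edges; see *e.g.* [4, 9]. Olsson, Pavlenko and Rios [15] instead let the vertex set grow. Their junction-tree expander adds a vertex, their collapser removes one, and the two are combined in a sequential Monte Carlo (SMC) sampler. They suggest the marginals of the final target as intermediate targets, and in [16] they randomise the order of the variables so that no order is favoured.

This raises a basic question. Which laws can be built one variable at a time, in such a way that the order is immaterial and each stage describes correctly the variables seen so far?

The collapser of [15] passes to an induced subgraph, which corresponds to conditioning on the removed variable. A variable that has not yet been included is, however, integrated out. In a junction tree, this merges all the cliques that contain it. We call a sequence of exchangeable random graphs *coherent* if it is consistent under this second kind of collapse. A coherent prior is one that does not depend on how many further variables might have been recorded.

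We present two results. The first (Theorems 1 and 2) is a de Finetti theorem, which represents every coherent sequence by independent sampling from a random one-dimensional space. The second (Theorems 3 and 4) shows that such a space is already present in every finite graph. One fixed multigraph predicts the marginal graphs of almost all sets of $o(\sqrt{N/\log\log N})$ variables, and this range cannot be enlarged. A finite de Finetti theorem in the sense of Diaconis and Freedman [6] follows.

The closest earlier result is that of Hénard and Maillard [10], who represent random rooted trees that are consistent under edge contraction by sampling from real trees. Their construction has two kinds of sample points, as ours does, and Theorem 2 is an unrooted counterpart of their result. In Theorem 1 the graphs are arbitrary, and one-dimensionality has to be derived. Other relatives are Kingman's paintbox [12] and the representation of exchangeable hierarchies [8]. Consistency under induced subgraphs leads instead to graphons [1, 11], and its statistical consequences are studied in [14, 17].

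The paper is organised as follows. Section 2 fixes notation. Section 3 presents the network expander and the representation theorem, and Section 4 treats finite graphs. Section 5 returns to SMC, and Section 6 discusses limitations. Proofs and lemmas are collected in Appendices A and B.

## 2 Preliminaries

### 2.1 Graph theory

Graphs are finite, simple and undirected, and paths in graphs have distinct vertices. A vertex is *simplicial* if its neighbours are pairwise adjacent. A *claw* is an induced star with three leaves. A *block* is a maximal 2-connected subgraph or a bridge. A *minimal separator* is a vertex set that is inclusion-minimal among those separating some given pair of vertices. A graph is *decomposable* if it has no induced cycle of length at least four. Such a graph has a junction tree, and hence fewer minimal separators than vertices [13].

**Definition 1.** For $G=(V,E)$ and $A\subseteq V$, the *marginal graph* $G^A$ has vertex set $A$. Two of its vertices are adjacent if they are joined in $G$ by a path with no interior vertex in $A$.

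The following facts are immediate.

- **(M1)** If $A'\subseteq A$, then $(G^A)^{A'}=G^{A'}$.
- **(M2)** A set $C\subseteq A$ separates two vertices of $A\setminus C$ in $G^A$ if and only if it does so in $G$.
- **(M3)** A vertex of $A$ that is simplicial in $G$ is simplicial in $G^A$.

By (M2), the graph $G^A$ records exactly the conditional independences that the global Markov property of $G$ asserts among the variables in $A$.

A multigraph $H$ has *nodes* and *links*, with loops and parallel links allowed. Its *line graph* $L(H)$ has the links as vertices, two being adjacent when they share a node.

### 2.2 Notational convention

We write $[n]=\{1,\dots,n\}$, and $|G|$ for the number of vertices of $G$. A random graph is *exchangeable* if its law is invariant under relabelling. A *curve* is the image of a Lipschitz map from a compact interval into a metric space, possibly a single point. Curves are compact and locally path-connected. Constants implicit in $O(\cdot)$ are absolute.

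## 3 Expanding and collapsing coherently

**Definition 2.** A sequence $(G_n)_{n\ge1}$ of random graphs, with $G_n$ on $[n]$, is *coherent* if each $G_n$ is exchangeable and $G_n=G_{n+1}^{[n]}$.

A *network* consists of a disjoint union $X$ of countably many curves and a probability measure $\nu$ on $(X\times\{0,1\})\cup\{\dagger\}$ that has no atom in $X\times\{1\}$.

**Network expander.**

*Step 1.* Draw a network $(X,\nu)$ from some distribution.

*Step 2.* Draw $z_1,z_2,\dots$ independently from $\nu$. If $z_i=(x_i,\varepsilon_i)$, call $i$ *blocking* when $\varepsilon_i=1$ and *transparent* otherwise.

*Step 3.* Join $i$ and $j$ in $G_n$ if some continuous path in $X$ from $x_i$ to $x_j$ avoids $x_k$ for every blocking $k\in[n]\setminus\{i,j\}$. A vertex with $z_i=\dagger$ is isolated.

One may think of a Markov field on $X$, observed exactly at blocking points and with noise at transparent ones. The measurable structure on networks is specified in Appendix A.

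**Theorem 1.** *A sequence of random graphs is coherent if and only if it has the law of the output of a network expander.*

**Example 1.** Uniform blocking points on an interval give a uniformly labelled path, and on a circle they give a uniformly labelled cycle. If every curve is a point, all sampled points are transparent. Then $G_n$ is a disjoint union of cliques, distributed according to Kingman's paintbox.

**Theorem 2.** *A coherent sequence consists almost surely of decomposable graphs if and only if it can be generated by a network expander all of whose curves are real trees.*

## 4 Approximating a graph by a single network

Theorem 1 concerns infinite sequences. The next theorem applies to one deterministic graph and assumes nothing about it.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every graph $G=(V,E)$ with $N\ge16$ vertices and every $n\le N$, there is a multigraph $H$ with link set $V$ such that, for a uniformly random $n$-subset $S$ of $V$,*

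$$
\mathbb P\big(G^S\ne L(H)^S\big)\le C\,\frac{n^2\log\log N}{N}.
$$

*If $G$ is decomposable, then $H$ can be taken to be a forest and the bound improves to $Cn^2/N$.*

Note that $H$ is chosen before $S$ is drawn, and that the two marginal graphs agree as labelled graphs.

To construct $H$, we divide the neighbours of each vertex $v$ into two sides and turn $v$ into a link with one end for each side. The difficulty is that different samples may divide the neighbours of $v$ in different ways, each with small probability. The proof bounds the total probability of these conflicts, and the resulting bound has the correct order.

**Theorem 4.** *For every $\lambda>0$ there are graphs $G$ of orders $N\to\infty$, and integers $n$ with $n^2\log\log N/N\to\lambda$, such that*

$$
\min_H\,\mathbb P\big(G^S\ne L(H)^S\big)\ge 1-e^{-\lambda/250}-o(1).
$$

*The minimum is over all multigraphs whose links are the vertices of $G$.*

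## 5 Applications to sequential Monte Carlo sampling

Consider an SMC sampler with targets $\eta_m$ on graphs with vertex set $[m]$, proposal kernels $K_m$, and the marginalising collapser as backward kernel. Its incremental weight is

$$
\frac{\eta_{m+1}(G_+)}{\eta_m(G)\,K_m(G,G_+)},\qquad G=G_+^{[m]}.
$$

This weight equals one almost surely under $\eta_m\otimes K_m$ exactly when $\eta_m$ is the marginal of $\eta_{m+1}$ and $K_m$ is the corresponding conditional law. Theorem 1 therefore lists all exchangeable target sequences that can be sampled indefinitely in this way without reweighting. For a finite horizon, the ideal intermediate targets have approximately the same form.

**Corollary 1.** *Let $G_N$ be an exchangeable random graph on $[N]$, with $N\ge16$, and let $n\le N$. The law of $G_N^{[n]}$ is within total variation distance $(C+1)n^2\log\log N/N$ of the $n$th law of some network expander. If $G_N$ is decomposable, the curves can be taken to be trees and the factor $\log\log N$ can be omitted.*

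## 6 Discussion

Choosing a coherent prior amounts to choosing a random one-dimensional space with a measure on it. Priors of other kinds describe variables selected for their particular roles, and cannot describe variables sampled from an unlimited population.

Our results concern the exact conditional independences encoded by graphs, and say nothing about small nonzero partial correlations. We do not claim that the network in Theorem 1 is unique. Theorem 4 shows that the iterated logarithm is necessary in Theorem 3. Whether it is necessary in Corollary 1, where only laws are compared, remains open.

## Appendix A: Proofs and lemmas for Section 3

Let $\mathcal K$ be the compact convex set of 1-Lipschitz functions $[0,2]\to[0,1]$, with the supremum metric. We encode a random network by random Lipschitz maps $\gamma_r:[0,2]\to\mathcal K$, $r\ge1$, and a random probability measure on $(\mathbb N\cup\{\infty\})\times\mathcal K\times\{0,1\}$. The image of $\gamma_r$ is the curve $X_r$, and $r=\infty$ stands for $\dagger$. After rescaling, every curve embeds in $\mathcal K$ through its distance functions.

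Step 3 is measurable. Indeed, by local path-connectedness it asks whether, for some rational $\delta>0$, a compact connected subset of $X_r$ contains $x_i$ and $x_j$ and has distance at least $\delta$ from the other blocking points. For fixed $r$ and $\delta$, this condition is closed.

**Lemma 1.** *The output of a network expander is coherent.*

*Proof.* Exchangeability is clear. For finite $A$, let $G_A$ be the graph that Step 3 produces from $(z_i)_{i\in A}$. We show that $G_{A\cup\{k\}}^A=G_A$ for $k\notin A$. Almost surely, each blocking point differs from all other sampled points.

An edge $ij$ of $G_A$ is witnessed by an arc or a constant path. Either the same path witnesses $ij$ in $G_{A\cup\{k\}}$, or $x_k$ cuts it into two arcs witnessing $ik$ and $kj$. Conversely, a witness for $ij$ in $G_{A\cup\{k\}}$, or the concatenation of witnesses for $ik$ and $kj$, witnesses $ij$ in $G_A$. ∎

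**Lemma 2.** *Almost surely, no graph of a coherent sequence contains a claw. If the graphs are decomposable, all their minimal separators have at most one vertex.*

*Proof.* Suppose that $G_m$ has a claw with centre $k$ and leaves $a,b,c$, and put $C=[m]\setminus\{a,b,c,k\}$. For $N\ge m$, the leaves are connected in $G_N-C$, and $k$ separates them pairwise there. At most one vertex can do this, since it must be the median of $a,b,c$ in any tree containing them. By exchangeability, the probability of the claw is at most $1/(N-m+1)$. Let $N\to\infty$.

By (M2), a minimal separator of $G_m$ is a minimal separator of $G_N$. In the decomposable case, a given set of $s\ge2$ vertices therefore has this property with probability at most $N/\binom Ns\to0$. ∎

Given a coherent sequence, set $\varepsilon_k=1$ if $k$ is non-simplicial in some $G_m$, and $\varepsilon_k=0$ otherwise. By (M3), a non-simplicial vertex remains so in all later graphs. Hence the marked graph $(G_N,\varepsilon_1,\dots,\varepsilon_N)$ is exchangeable.

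Fix $n$. Let $D_N$ be the least graph distance in $G_N$ between a vertex $k\in[n]$ with $\varepsilon_k=1$ and a path in $G_N-k$ with both ends in $[n]$. One-vertex paths are allowed, and $\min\emptyset=\infty$. The next lemma shows that a path which avoids a marked vertex stays macroscopically far from it.

**Lemma 3.** $\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P(D_N<\delta N)=0$.

*Proof.* The event $\{\varepsilon_k=1\}$ is a countable union of events
$$\mathcal E=\{i,j\text{ are nonadjacent neighbours of }k\text{ in }G_m\},\qquad m\ge n.$$
It suffices to bound the distances from $k$ on one such event. Put $A=[m]\setminus\{k\}$ and $C=A\setminus\{i,j\}$.

When $i$ and $j$ lie in the same component $W$ of $G_N-C$, let $v_1,\dots,v_h$ be the vertices other than $i,j$ that lie on every $i$–$j$ path in $W$, in their order along such a path. On $\mathcal E$, the vertex $k$ is one of them.

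The *level* of $y\in W$ is the number of $v_s$ that lie on every $i$–$y$ path in $W$. These form an initial segment of the list. Thus $i$, $v_s$ and $j$ have levels $0$, $s$ and $h$. If $y$ has level $s-1$, it can be reached from $i$ while avoiding $v_s$. Its only possible neighbour of higher level is therefore $v_s$. In particular, levels change by at most one along an edge.

Call a level *touched* if it contains $i$, $j$, or a neighbour of a vertex of $C$. A vertex of $C$ with neighbours in five levels would be the centre of a claw. By Lemma 2, at most $4m$ levels are touched.

Put $r=\lceil\delta N\rceil$, and call $v_s$ *safe* if none of the levels $s-r,\dots,s+r$ is touched. At most $4m(2r+1)$ of the $v_s$ are unsafe. These definitions are invariant under permutations of $[N]\setminus A$, so
$$\mathbb P(\mathcal E,\ k\text{ unsafe})\le\frac{4m(2r+1)}{N-m+1}\longrightarrow 8m\delta .$$

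Suppose that $k=v_s$ is safe. Let $R^-$ consist of the levels $s-r,\dots,s-1$ without $v_{s-r}$. Let $R^+$ consist of the levels $s,\dots,s+r-1$ without $v_s$. In $G_N$, the outside neighbours of $R^\pm$ belong to $\{v_s,v_{s\pm r}\}$. A path with ends in $A$ that avoids $v_s$ cannot enter either set, because it would have to enter and leave through the same vertex. Finally, a path from $v_s$ can leave $R^-\cup\{v_s\}\cup R^+$ only at $v_{s\pm r}$, and this takes at least $r$ steps. ∎

*Proof of Theorem 1.* Lemma 1 gives one implication. For the other, let $(G_n)$ be coherent.

*Embedding.* Rank the components of $G_N$ by decreasing order. In the $r$th component, choose a walk $w_0,\dots,w_{2N}$ that visits every vertex and may pause. A traversal of a spanning tree will do. For a vertex $v$ of this component, set
$$f_v(l/N)=d_{G_N}(v,w_l)/N,\qquad \gamma_r(l/N)=f_{w_l},$$
and interpolate both maps linearly. Then $f_v\in\mathcal K$, the map $\gamma_r$ is 1-Lipschitz, and
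$$\|f_u-f_v\|_\infty=d_{G_N}(u,v)/N. \tag{A.1}$$
Unused $\gamma_r$ are constant. Put $z_v=(r,f_v,\varepsilon_v)$, and let $\nu_N$ be the empirical measure of the $z_v$. Now relabel the vertices by an independent uniform permutation. This preserves the law of the marked graph.

*Passage to the limit.* The curves, the measure $\nu_N$, the points $z_v$ and the graphs $G_N^{[n]}$, padded arbitrarily beyond index $N$, form a random element of a compact metrisable space. By Skorokhod's theorem, we may assume that it converges almost surely along a subsequence. Write $(X_r)$, $\nu$, $z_i=(r_i,x_i,\varepsilon_i)$ and $(G_n)$ for the limits.

The sequence $(G_n)$ has the original law. Before the limit, the $z_i$ were drawn without replacement from the $N$ points of $\nu_N$. In the limit they are therefore independent with law $\nu$, given the curves and $\nu$. Moreover, $x_i\in X_{r_i}$ whenever $r_i<\infty$.

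Two given vertices share a component of rank greater than $R$ with probability at most $1/R$. Hence vertices with $r_i=\infty$ are almost surely isolated. Vertices with different finite ranks are nonadjacent.

By Lemma 3 and Fatou's lemma, almost surely $\limsup_N D_N/N>0$ for every $n$. Taking $n=2$ and using (A.1), we see that $\nu$ has no blocking atom of finite rank. It remains to verify Step 3 for $i,j\in[n]$ with $r_i=r_j=r<\infty$. Let $B$ be the set of $k\in[n]\setminus\{i,j\}$ with $r_k=r$ and $\varepsilon_k=1$.

*Edges give paths.* Suppose that $ij$ is an edge of $G_n$. For large $N$, the graph $G_N$ has an $i$–$j$ path with no interior vertex in $[n]$. For some $\delta>0$ and infinitely many $N$, this path has distance at least $\delta N$ from $B$. It has fewer than $N$ edges, so its interpolation in $\mathcal K$ is a 1-Lipschitz map on $[0,1]$. By the Arzelà–Ascoli theorem, a subsequence converges. The limit is a path in $X_r$ from $x_i$ to $x_j$ at distance at least $\delta$ from each $x_k$, $k\in B$.

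*Paths give edges.* Suppose that a path in $X_r$ from $x_i$ to $x_j$ has distance at least $\delta>0$ from these points. Choose a finite chain of points along it, with gaps less than $\delta/4$. For large $N$, approximate them within $\delta/8$ by points $f_v$ of the $r$th component, using $i$ and $j$ at the ends. We may also assume that $\|f_k-x_k\|_\infty<\delta/8$ for $k\in B$.

By (A.1), consecutive chosen vertices are at distance less than $\delta N/2$, and each is at distance at least $3\delta N/4$ from $B$. Hence $i$ and $j$ are connected in $G_N-B$. A shortest path between them in $G_N-B$ has no simplicial interior vertex, and so has no interior vertex in $[n]$. Thus $ij$ is an edge of $G_n$. ∎

*Proof of Theorem 2.* Suppose that the graphs are decomposable. By Lemma 2, all their blocks are complete. Replacing each block by a star with edges of length $1/2$ shows that the metric of each component is a tree metric. The four-point condition thus holds, and it passes to each $X_r$ in the preceding proof. A connected metric space satisfying the four-point condition is a real tree [7, Chapter 3].

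Conversely, suppose that the curves are real trees. If $i$ and $j$ lie on the same curve and are nonadjacent in $G_n$, then the arc between them contains a blocking point $x_k$ with $k\in[n]\setminus\{i,j\}$. By the proof of Lemma 1 and (M2), the vertex $k$ separates $i$ from $j$ in $G_n$. Nonadjacent vertices therefore never lie on a common cycle, and $G_n$ is decomposable. ∎

## Appendix B: Proofs and lemmas for Sections 4 and 5

A *sample of intensity $t$* contains each vertex independently with probability $1-e^{-t}\le t$. Intensities add under independent unions.

### B.1 Two counting lemmas

The first lemma uses a denser sample to reduce a witness to a single vertex. This use of sprinkling is in the spirit of [2].

**Lemma 4.** *Let $\mathcal A$ be an increasing family of subsets of a finite set, with $\emptyset\notin\mathcal A$. If $S$ and $R$ are independent samples of intensities $p$ and $t$, then*
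$$\mathbb P\big(S\in\mathcal A,\ \ R\cup\{w\}\notin\mathcal A\text{ for all }w\in S\big)\le 60p^2/t^2 .$$

*Proof.* Generate $S$ by unit-rate Poisson clocks on $[0,p]$. Let $S_I$ be the part generated in a dyadic subinterval $I$. Write $R=\bigcup_{j\ge0}R_j$, where the $R_j$ are independent with intensities $t_j=(t/5)(4/5)^j$, and put $A_j=\bigcup_{l<j}R_l$.

On the event in question, there is a largest $j$ such that $A_j\cup S_I\in\mathcal A$ for some interval $I$ of generation $j$. Indeed, $j=0$ qualifies, while for large $j$ every $S_I$ has at most one element. For this $j$ and $I$, neither half $I'$ of $I$ satisfies $A_j\cup R_j\cup S_{I'}\in\mathcal A$.

Now fix $j$ and $I$, and condition on $A_j$. We may regard $R_j$ as containing $k=\lfloor 2^{j+1}t_j/p\rfloor$ independent copies of $S_{I'}$. With the two halves of $S_I$, this gives $k+2$ exchangeable sets. The event requires that the two halves, together with $A_j$, form a member of $\mathcal A$, and that every subcollection doing so contains both halves. At most one pair among the $k+2$ sets has this property. Its probability is thus at most $\binom{k+2}{2}^{-1}\le p^2/(2\cdot4^jt_j^2)$. Summing over $I$ and $j$ gives
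$$\frac{25p^2}{2t^2}\sum_{j\ge0}\Big(\frac{25}{32}\Big)^j<\frac{60p^2}{t^2}.\qquad ∎$$

We use Tutte's canonical decomposition [19, 5] in the following form. A 2-connected graph has a tree-decomposition whose bags have at least three vertices and in which adjacent bags share exactly two vertices, called an *adhesion pair*. Each *torso*, obtained from a bag by making its adhesion pairs adjacent, is 3-connected or a cycle. Every separating pair is an adhesion pair or a nonconsecutive pair in a cycle torso. In the latter case its removal leaves two components, corresponding to the two arcs of the cycle.

Call an edge $uv$ of a graph $F$ *irregular* if the number of components of $F-u-v$ adjacent to both $u$ and $v$ is different from one.

**Lemma 5.** *A graph $F$ has at most $|F|$ irregular edges. Moreover, each vertex $v$ lying in exactly one block can be given a partition $\rho_v$ of its neighbours so that at most $8|F|$ ordered pairs $(v,w)$, with $v$ such a vertex, are exceptional. Here $(v,w)$ is exceptional if either*

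- *$vw$ is an irregular edge, or*
- *$w$ is not adjacent to $v$, and the components of $F-v-w$ partition the neighbours of $v$ in a way that is neither the one-class partition nor $\rho_v$.*

*Proof.* The decomposition of a 2-connected block of order $b$ has at most $b-2$ bags, of total size at most $3(b-1)$. The sum of $b-1$ over all blocks is at most $|F|$. Hence bridges and adhesion pairs together number at most $|F|$. Every irregular edge is one of these, and they account for at most $2|F|$ ordered pairs.

Every other exceptional pair is a nonconsecutive pair in a cycle torso. Within one such torso, the partition of the neighbours of $v$ does not depend on $w$. Root each decomposition tree. Let $\rho_v$ be the partition belonging to the highest bag containing $v$ if its torso is a cycle, and let $\rho_v$ be arbitrary otherwise. In any other bag containing $v$, this vertex belongs to the adhesion pair shared with the parent bag. The remaining exceptional pairs therefore number at most twice the total bag size, which is at most $6|F|$. ∎

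### B.2 Choosing sides within a block

Let $B$ be 2-connected of order $b$, and let $v$ be one of its vertices. Call the neighbours of $v$ its *ports*. In the following definitions, $v$ is discarded from the vertex set $X$.

A *branch* is a component of $B-X-v$ that contains a port. A port *sees* a branch if it lies in that branch, or if it lies in $X$ and has a neighbour there. Let $m_v(X)$ be the number of branches plus the number of ports that see no branch.

For ports $u,u'$, write $u\to_X u'$ if $B-v$ has a $u$–$u'$ path, possibly trivial, whose vertices other than $u$ avoid $X$. Then $m_v(X)$ is the least size of a set $Z$ of ports such that every port has an arrow into $Z$. Arrows only disappear as $X$ grows, so $m_v$ is nondecreasing. Also $m_v(\emptyset)=1$.

Call $X$ *clean* for $v$ if there are at most two branches and every port sees exactly one. A clean set defines a partition $\sigma_v(X)$ of the ports into one or two classes.

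**Lemma 6.** *If $X$ has intensity $t\le1/2$, then $\sum_v\mathbb P(X\text{ is not clean for }v)\le12tb$.*

*Proof.* Put $q=1-e^{-t}$ and $F=B-X$. A port $u\in X$ fails to see exactly one branch precisely when $uv$ is irregular in $B-(X\setminus\{u,v\})$. Change the states of $u$ and $v$ to unsampled and apply Lemma 5. The expected number of such ordered pairs is at most $2q(1-q)^{-2}\mathbb E|F|\le4tb$.

Next we count vertices with three branches by counting leaves, as in [3]. The number of vertices in at least three blocks of $F$ is at most the number of leaf blocks in components of $F$ that have a cut vertex. By an ear decomposition, $B$ has a spanning 2-connected subgraph $B_0$ with at most $2b$ edges. The set of non-cut vertices of each such leaf block sends an edge of $B_0$ to $X$, since otherwise its cut vertex would disconnect $B_0$. These sets are disjoint, so the expected number of leaf blocks is at most $4qb$. Dividing by $1-q$ accounts for the state of $v$ and gives at most $8tb$. ∎

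Say that $X$ *fits* a partition $\sigma$ at $v$ if $X$ is clean for $v$ and $\sigma_v(X)$ either has one class or equals $\sigma$.

**Lemma 7.** *Let $S$ have intensity $p\le1/16$. There are deterministic partitions $\sigma_v^*$, each with at most two classes, such that*
$$\sum_v\mathbb P(S\text{ does not fit }\sigma_v^*\text{ at }v)=O\big(pb\log\log(1/p)\big).$$

*Proof.* For a two-class partition $\sigma$, put $\pi_v(\sigma)=\mathbb P(S\text{ clean},\ \sigma_v(S)=\sigma)$. Let $\sigma_v^*$ maximise $\pi_v$, and put $x_v=\sum_{\sigma\ne\sigma_v^*}\pi_v(\sigma)$. By Lemma 6, it suffices to bound $\sum_vx_v$.

Let $R$ be an independent sample of intensity $t\le1/24$. Write
$$c_v(t)=\mathbb P(m_v(R)\ge3),\qquad \Delta_v(t)=c_v(t+p)-c_v(t).$$
When $m_v(R)\le2$, we define a partition of the ports outside $R$. If $m_v(R)=2$, it is the partition into branches. If $m_v(R)=1$, then $v$ lies in exactly one block of $B-(R\setminus\{v\})$, and we take $\rho_v$ from Lemma 5. Say that $\sigma$ *agrees with $R$* if it restricts to this partition.

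When $m_v(R)=1$, let $e_v$ be the number of exceptional pairs $(v,w)$ in $B-(R\setminus\{v\})$. Otherwise put $e_v=0$. Since $e_v$ is independent of the state of $v$, Lemma 5 gives $\sum_v\mathbb Ee_v\le8b$.

For each two-class partition $\sigma$, fix a set $U_\sigma$ of two ports in different classes, and put
$$y_\sigma=\mathbb P\big(m_v(R)\le2,\ R\cap U_\sigma=\emptyset,\ \sigma\text{ does not agree with }R\big).$$
We claim that
$$\sum_\sigma\pi_v(\sigma)y_\sigma\le\Delta_v(t)+60p^2/t^2+p\,\mathbb Ee_v. \tag{B.1}$$

The left side is the probability that $S$ is clean with a two-class partition $\sigma$ and that $R$ satisfies the event defining $y_\sigma$. At a cost of $\Delta_v(t)$, we may assume that $m_v(R\cup S)=2$. Choose ports $u^+,u^-$ such that every port has an arrow to one of them relative to $R\cup S$, and give each port a corresponding sign. These arrows persist for all subsets of $R\cup S$. In particular, $\sigma$ is the partition by sign.

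Let $X\subseteq R\cup S$ satisfy $m_v(X)=2$. Ports outside $X$ of equal sign lie in the same branch. Ports outside $X$ of opposite signs do not, since otherwise every port would have an arrow to $u^+$. Thus the branches of $X$ induce $\sigma$ on the ports outside $X$. Since $\sigma$ does not agree with $R$, we must have $m_v(R)=1$.

Apply Lemma 4 to $\mathcal A=\{m_v\ge2\}$. At a further cost of $60p^2/t^2$, there is $w\in S\setminus\{v\}$ such that $X=R\cup\{w\}$ has $m_v(X)=2$. We show that $(v,w)$ is exceptional.

- If $w$ is not a port, the branches of $X$ induce $\sigma$ on the ports outside $R$. This partition has two classes because $R\cap U_\sigma=\emptyset$, and it differs from $\rho_v$.
- If $w$ is a port, it sees every branch of $X$. If $vw$ were not irregular, there would be exactly one branch, and hence a port in $R$ that sees none. That port would be $u^+$ or $u^-$ and would form a sign class by itself. This contradicts $R\cap U_\sigma=\emptyset$.

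Given $R$, the probability that $S$ contains an exceptional $w$ is at most $pe_v$. This proves (B.1).

Two distinct partitions $\sigma,\sigma'$ differ on some pair of ports. If $R$ avoids that pair, they cannot both agree with $R$. Hence $y_\sigma+y_{\sigma'}\ge1-c_v(t)-6t$. When $c_v(t)\le1/4$, all but at most one of the $y_\sigma$ are therefore at least $1/4$, and (B.1) gives
$$x_v\le4\Delta_v(t)+240p^2/t^2+4p\,\mathbb Ee_v. \tag{B.2}$$

Put $K_i=480\cdot2^{2^i}$, so that $K_{i+1}=K_i^2/480$. Let $V_0=\{v:x_v\ge1/K_1\}$, and for $i\ge1$ let $V_i=\{v:1/K_{i+1}\le x_v<1/K_i\}$. Consider an index with $K=K_i\le1/(48p)$. Lemma 6 gives $\sum_vc_v(2Kp)\le24Kpb$. By telescoping, some $t\in\{Kp,(K+1)p,\dots,(2K-1)p\}$ satisfies $\sum_v\Delta_v(t)\le24pb$.

At most $96Kpb$ vertices have $c_v(t)>1/4$. Those in $V_i$ contribute $O(pb)$ to $\sum_v x_v$, because either $x_v<1/K$ or $K=K_0$. For the other vertices of $V_i$, the middle term of (B.2) is at most $x_v/2$. Thus $x_v\le8\Delta_v(t)+8p\,\mathbb Ee_v$, and they also contribute $O(pb)$.

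There are $O(\log\log(1/p))$ such indices, and every remaining vertex has $x_v=O(p)$. ∎

### B.3 Proofs of the main statements

*Proof of Theorem 3.* We first take $S$ to be a sample of intensity $p\le1/16$.

*Construction.* Root each component of $G$. Each block $B$ has a *top* vertex $r(B)$, nearest to the root. Each non-root vertex $v$ is a non-top vertex of exactly one block $B(v)$, and we call $r(B(v))$ its parent. Let $P(v)$ be the set of proper descendants of $v$. Let $Q(B)$ consist of the non-top vertices of $B$ and their descendants. Put
$$\alpha_v=p|P(v)|,\qquad \beta_v=\min\{1,\ p|B(v)|,\ p^2|Q(B(v))|^2\}.$$

A vertex has *type II* if $B(v)$ is 2-connected and $\alpha_v\le\beta_v$. All other vertices, including roots, have *type I*. We divide the neighbours of $v$ into two sides as follows.

- Neighbours in $P(v)$ go to the plus side.
- For type I, neighbours in $B(v)$ go to the minus side.
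- For type II, neighbours in $B(v)$ are divided by the partition $\sigma_v^*$ of Lemma 7.

Turn $v$ into a link with ends $v^+$ and $v^-$. For each edge $uv$ of $G$, identify the end of $v$ whose side contains $u$ with the end of $u$ whose side contains $v$. This defines $H$, and $G\subseteq L(H)$.

*Bad events.* Consider the following events.

1. For some block, $S$ contains its top and another of its vertices.
2. Some $v\in S$ is the top of two blocks $B,B'$ such that $S$ meets both $Q(B)$ and $Q(B')$.
3. For some $v\in S$ of type II, either $S$ meets $P(v)$ or $S\cap B(v)$ does not fit $\sigma_v^*$.
4. For some $v\in S$ of type I with $B(v)$ 2-connected, $S\setminus\{v\}$ meets $B(v)$ and has at least two points in $Q(B(v))$.

Event 1 has probability at most $p^2N$. So does event 2: the ancestors of $S$ form a forest with at most $|S|$ branching vertices, and branching at $v$ is independent of the state of $v$. By Lemma 7, events 3 and 4 have total probability at most
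$$O\big(p^2N\log\log(1/p)\big)+p\sum_v\min(\alpha_v,\beta_v),$$
where the sum is over non-root vertices.

We bound this sum by a heavy–light decomposition [18]. In each block, call one non-top vertex with the most descendants *heavy*, and the others *light*. Heavy vertices contribute at most $p\sum_B|B|\le2pN$.

The vertices with $|P(v)|\ge1/p$ form a forest with at most $pN$ leaves. Each light vertex in this forest has a heavy sibling in it. There are thus at most $pN$ such light vertices, and each contributes at most one.

For the remaining light vertices, distribute $\min(\alpha_v,\beta_v)$ equally over $P(v)$. Fix a vertex, list its ancestors of this kind in ascending order as $v_1,\dots,v_l$, and put $y_i=p|P(v_i)|\in[p,1)$. Then $y_{i+1}\ge p|Q(B(v_i))|\ge2y_i$, so the fixed vertex receives at most
$$p\Big(1+\sum_{i<l}\min\{1,\,y_{i+1}^2/y_i\}\Big).$$
Terms with $y_{i+1}\le y_i^{2/3}$ are at most $y_i^{1/3}$ and have bounded sum. At each other term, $\log(1/y_i)$ falls by a factor of at least $3/2$. Since $\log2\le\log(1/y_i)\le\log(1/p)$ for $i<l$, there are $O(\log\log(1/p))$ such terms. Altogether, the bad events have probability $O(p^2N\log\log(1/p))$.

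*Correctness.* Suppose that no bad event occurs. We colour the ends of all links so that:

- identified ends have the same colour;
- the two ends of an unsampled link have the same colour;
- sampled links that share a colour are adjacent in $G^S$.

These properties imply $L(H)^S\subseteq G^S$, and hence equality.

Call $Q(B)$ *idle* if it misses $S$ and $r(B)\in S$. Call it a *doubleton* if it contains exactly two points of $S$, both in $B$. Outside these sets, colour both ends of an unsampled vertex by its component in $G-S$.

For a doubleton, $r(B)\notin S$ because event 1 fails. Give all ends in $Q(B)$ the colour of $r(B)$. Since $B$ is 2-connected, both sampled vertices are adjacent to that component. In an idle set, give all ends the colour of $r(B)^+$. It remains to colour the ends of each $v\in S$ outside the doubletons.

Suppose that $v$ has type I. Since events 1 and 4 fail, $v$ is the only sampled vertex in every block containing it. Thus $B(v)-v$ lies in one component of $G-S$, whose colour we give to $v^-$. Since event 2 fails, at most one block $B$ with top $v$ has $Q(B)$ non-idle. Give $v^+$ the colour of the component containing $B-v$.

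Suppose that $v$ has type II. Since event 3 fails, $Q(B)$ is idle for every block with top $v$, and all ports on one side of $v$ see the same branch. Give the corresponding end the colour of the component containing that branch. Any end of a sampled link that is still uncoloured receives a new colour of its own.

Only an edge $uv$ between two sampled vertices outside the doubletons remains to be checked. Both vertices have type II, and $B(u)=B(v)$. By cleanness, exactly one component of $B(v)-S$ is adjacent to both. It determines the colour of both identified ends. Finally, a sampled vertex is adjacent to every component whose colour it receives. All three properties follow.

*Decomposable graphs.* Give every vertex type I, so that $H$ is a forest. Replace events 3 and 4 by the event that $S$ contains a minimal separator with at least two vertices. This event has probability at most $p^2N$.

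Outside the bad events, a block containing at least two sampled vertices has an unsampled top. Every other vertex of that block is joined to the top by a path with unsampled interior, since otherwise $S$ would contain such a separator. For each sampled non-top vertex $v$ of the block, give $v^-$ the colour of the top. The rest of the colouring is as above, and the error probability is at most $3p^2N$.

*Fixed sample size.* If $n/N>1/32$, the theorem is trivial for large $C$. Otherwise choose $p$ with $1-e^{-p}=n/N$, so that $1/N\le p\le2n/N$. The binomial variable $|S|$ then has median $n$. By (M1), the event $\{G^S\ne L(H)^S\}$ is increasing in $S$. Its probability for a uniform $n$-subset is therefore at most twice the probability bounded above. ∎

*Proof of Theorem 4.* Let $J\to\infty$ and put
$$\Lambda=2^{4^J},\quad q=J/\Lambda,\quad k_j=\Lambda^{2^{-j-1}},\quad m_j=\Lambda^{1-2^{-j}},\quad \ell_j=\lceil m_{j+1}/J\rceil .$$
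For $0\le j<J$, the number $k_j$ is an even integer, $m_{j+1}=k_jm_j$, and $q\ell_jk_j\ge1$.

Let $\Gamma_0$ be a root joined to one leaf. To form $\Gamma_{j+1}$, take a cycle that passes through a root, then $k_j$ *special* vertices, and then $\ell_j$ *plain* vertices. Make each special vertex the root of a copy of $\Gamma_j$. Thus $\Gamma_j$ has $m_j$ leaves, and the number of non-root vertices of $\Gamma_J$ is
$$M=m_J\Big(1+\sum_{j<J}\frac1{m_j}+\sum_{j<J}\frac{\ell_j}{m_{j+1}}\Big)\le5m_J .$$
In particular, $qM\to0$.

Put $\theta=\lambda/(4\log4)$. Form $G$ by identifying the roots of $\lceil\theta/(Jq^2M)\rceil$ copies of $\Gamma_J$. Then $Jq^2N\to\theta$, $qN\to\infty$, and $\log\log N\sim J\log4$. Hence $n=\lceil2qN\rceil$ satisfies $n^2\log\log N/N\to\lambda$.

Fix $H$ and one copy of $\Gamma_J$, with its root excluded. Let $v$ be a special vertex in this copy that carries a $\Gamma_j$ and belongs to the first half of the special vertices on its cycle. Let $z$ be any vertex outside the copy. We define *tests* for $v$ in one of two ways.

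- If $v$ is not a bridge of $H$, the tests are the sets $\{v,x\}$ with $x$ a leaf below $v$. In $G$, the set $\{v\}$ minimally separates $x$ from $z$. This cannot hold in $L(H)$.
- If $v$ is a bridge of $H$, the tests are the sets $\{v,w,x\}$, where $w$ is plain on the same cycle and $x$ is a leaf below a special vertex in the second half. In $G$, the set $\{v,w\}$ minimally separates $x$ from $z$. This cannot hold in $L(H)$, because a minimal cut of two links contains no bridge.

By (M2), the marginal graphs differ on every set that contains a test and a vertex outside its copy.

Give a test $T$ the weight $q^{|T|}$. The tests for $v$ have total weight $q^2m_j$ in the first case and $q^3\ell_jk_jm_j/2\ge q^2m_j/2$ in the second. For each $j$ there are $m_J/(2m_j)$ choices of $v$, and all the tests are distinct sets. Their total weight is thus at least $Jq^2m_J/4\ge Jq^2M/20$.

Let $S'$ contain each vertex independently with probability $q$. For large $J$ we have $(1-q)^M\ge1/2$. The intersection of $S'$ with a given copy is then exactly a test with probability at least $Jq^2M/40$. The copies are independent, so this happens in some copy with probability at least $1-e^{-\theta/40}$.

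With probability tending to one, $4\le|S'|\le n$. The lower bound supplies the vertex $z$, and the upper bound lets us enlarge $S'$ to a uniform $n$-subset. Since $\theta/40>\lambda/250$ and the estimates are uniform in $H$, the theorem follows. ∎

*Proof of Corollary 1.* Given $G_N$, choose $H$ by Theorem 3. Replace each link by a unit interval, and sample uniform blocking points from the resulting network. With probability at least $1-n^2/(2N)$, the first $n$ points lie on distinct links. On this event the links form a uniform ordered sample $S$, and Step 3 produces $L(H)^S$, labelled in sampling order. By exchangeability, $G_N^S$ with the same labelling has the law of $G_N^{[n]}$. Theorem 3 bounds the probability that the two graphs differ. ∎
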